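# THE LEAST COST OF STOCHASTIC APPROXIMATION IN THE LINEAR NORMAL MODEL WITH UNKNOWN SLOPE

Claude

*Autonomous unpublished manuscript*

The root of a linear regression function on $\mathbb R^d$ is sought from $n$ observations with normal errors. Slope and intercept have independent conjugate normal priors, and the cost of a design is the sum of the squared mean responses. If the prior information on the slope exceeds an explicit threshold and is at least of order $d$ in every direction, we find the least expected cost up to $O(d)$, for all $n$ and $d$. A truncated iterated least squares rule attains it. For a fixed isotropic prior of this kind, the cost of a known slope can be approached if and only if $(\log n)/d\to\infty$. At and below the threshold the formula remains a lower bound, with a larger error term, and it is attained if the single observations are weak.

*Key words and phrases.* Stochastic approximation, adaptive design, multiperiod control, iterated least squares, high dimension.

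## 1. Introduction

To find the root $\theta$ of a regression function $M$, Robbins and Monro (1951) observe a response $Y_n$ at the point $X_n$ and pass to $X_{n+1}=X_n-cn^{-1}Y_n$. Kersting (1977) coupled the responses with independent, identically distributed variables $V_n$. With $\alpha=M'(\theta)$ and $2c\alpha>1$, he deduced under regularity conditions that $X_{n+1}-\theta$ is almost surely close to $-cn^{-1}\sum_{k\le n}(k/n)^{c\alpha-1}V_k$. For additive errors his coupling gives $Y_k-V_k=M(X_k)$, so its total squared error is

$$K_n=\sum_{k=1}^n|M(X_k)|^2 .$$

For linear $M$ this is, up to the factor $\alpha^2$, the cost of the design in the sense of Lai and Robbins (1979). With errors of variance 1 its mean grows like $(c\alpha)^2(2c\alpha-1)^{-1}\log n$. The best case is $c\alpha=1$, where Kersting's weights are equal, but it requires that the slope be known. We ask how small the cost can be if the slope is an unknown matrix.

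Let $M(x)=Ax+b$ for $x\in\mathbb R^d$, and let $Y_k=M(X_k)+V_k$. A *design* chooses each $X_k$ as a measurable function of $Y_1,\dots,Y_{k-1}$ and of an independent randomization. The following two conditions are always in force.

CONDITION 1. The $V_k$ are independent standard normal vectors, independent of $(A,b)$.

CONDITION 2. $A=A_0+\Xi$, where $A_0$ is a given matrix and $\Xi$ has independent standard normal entries. The vector $b$ is independent of $A$ and normal with mean $0$ and covariance $\nu^{-1}I$, where $\nu\ge1$.

If the rows of $A$ have some other common nonsingular covariance matrix, a linear change of $x$ leads to Condition 2. Put

$$B_n=\inf EK_n,\qquad \ell=\log(1+n/\nu),$$

with the infimum over all designs. If $A$ were revealed, the least cost would be $d\sum_{k=0}^{n-1}(\nu+k)^{-1}=d\ell+O(d)$.

Procedures which estimate the slope go back to Venter (1967). Lai and Robbins (1979) showed for $d=1$ that adaptive designs attain the cost of a known slope to first order, and Wei (1987) did so for every fixed $d$. The Bayes problem is the multiperiod control problem of Zellner (1971) and Prescott (1972). Its difficulty is that each design point both incurs a cost and determines what is learned. Anderson and Taylor (1976) proposed to observe at the root of the current least squares line. Lai and Robbins (1982) showed that this rule can fail, and they repaired it.

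These results concern a fixed dimension. Two later ones suggest that adaptation is slow. Ge, Kakade, Kidambi and Netrapalli (2019) showed that stochastic gradient descent with scalar steps must visit inefficient points in ill-conditioned least squares problems. Belomestny, Naumov and Samsonov (2026) used the fact that the information on the slope along a Robbins–Monro path grows only like the sum of the steps.

We give a formula for $B_n$ in which $n$ and $d$ are arbitrary and all designs compete. It shows how many observations are needed before the theory for fixed $d$ applies and what the cost is until then. It also shows that the problem changes its character when the prior information on the slope falls below a threshold.

## 2. Results

Let $N_0=A_0A_0^T$ and

$$\varphi(\lambda)=\lambda-\log\det(N_0+\lambda I),\qquad\lambda\ge0 .$$

This function is strictly convex, with derivative $1-\operatorname{tr}(N_0+\lambda I)^{-1}$. It takes its minimum at a point $\lambda_0\in[0,d]$. For $z>0$ let $\Lambda(z)$ be the solution of

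$$\varphi(\Lambda)-\varphi(\lambda_0)=z,\qquad\Lambda>\lambda_0,$$

and put $\Lambda(z)=0$ for $z\le0$. Let $\kappa$ be the least number $\ge1$ with $N_0+\lambda_0I\ge(d/\kappa)I$. Always $\kappa\le d$, and $\kappa=1$ if $N_0$ is a multiple of $I$.

Next we describe the design. Write $v(x)=(x,1)\in\mathbb R^{d+1}$, $v_k=v(X_k)$ and $t_k=\nu+k$, and put

$$J_k=\operatorname{diag}(1,\dots,1,\nu)+\sum_{j\le k}v_jv_j^T,\qquad w_k(x)=v(x)^TJ_k^{-1}v(x),$$

$$\Theta_k=(A_k,b_k)=\Big((A_0,0)+\sum_{j\le k}Y_jv_j^T\Big)J_k^{-1}.$$

Thus $\Theta_k$ is the posterior mean of $\Theta=(A,b)$, and $w_k(x)$ is the posterior variance of each coordinate of $M(x)$. For a constant $L\ge1$ let

$$\bar X_k=t_k^{-1}\sum_{j\le k}X_j,\qquad\bar Y_k=t_k^{-1}\sum_{j\le k}Y_j,\qquad\varepsilon_k=L\big(t_k^{-1/2}+d^{-1/2}|\bar Y_k|\big).$$

For $k\ge0$ define

$$X_{k+1}=\bar X_k-a_kA_k^{-1}\bar Y_k, \tag{2.1}$$

where $a_k$ is the largest number in $[0,1]$ for which $w_k(X_{k+1})\le\varepsilon_k$. If $A_k$ is singular, put $a_k=0$ and take instead $X_{k+1}=\bar X_k+z$, with $A_kz=0$ and $w_k(X_{k+1})=\varepsilon_k$. These choices are possible by (3.3) below. The design does not depend on $n$. For $a_k=1$ it observes at the root of the estimated regression function.

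The first theorem needs one more condition.

CONDITION 3. $N_0$ is invertible and $\operatorname{tr}N_0^{-1}\le\rho^2$ for some $\rho\in(0,1)$.

THEOREM 1. *Let Conditions 1–3 hold. Then $\Lambda=\Lambda(\ell)$ is the positive solution of*

$$\Lambda=\ell+\log\det(I+\Lambda N_0^{-1}),$$

*and there is a constant $C$, depending only on $\rho$ and $\kappa$, such that for all $n$, $d$ and $\nu$*

(i) *every design has $EK_n\ge d\Lambda-Cd$;*

(ii) *the design (2.1) with $L=24/(1-\rho)$ has $EK_n\le d\Lambda+Cd$.*

Thus planning ahead by dynamic programming can save at most $O(d)$ over the rule (2.1), however long the experiment lasts.

THEOREM 2. *Let Conditions 1 and 2 hold, with arbitrary $A_0$. There is an absolute constant $C$ such that for all $n$, $d$ and $\nu$*

(i) *every design has $EK_n\ge d\,\Lambda(\ell-C\log2d)$;*

(ii) *the design (2.1) with $L=1$ has*

$$EK_n\le d\,\Lambda\big(\ell+C\log2d+C\kappa d\nu^{-1/2}\log^2(2d\nu)\big).$$

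The last term in (ii) is bounded if $\nu\ge d^5$, and for $\kappa=1$ already if $\nu\ge d^3$. Large $\nu$ means that the errors are large compared with the intercept, so that a single observation is weak.

EXAMPLE. Let the slope be $I+\rho d^{-1/2}\Xi$ with fixed $\rho>0$. Then $\rho$ measures the relative error of a preliminary guess of the slope. After rescaling $x$ we have $N_0=d\rho^{-2}I$ and $\kappa=1$. For $\rho\le1$,

$$\Lambda=\ell+d\log(1+\rho^2\Lambda/d). \tag{2.2}$$

For $\rho\ge1$,

$$\Lambda=(1-\rho^{-2})d+u,\qquad\text{where } u>0\text{ and }u=\ell+d\log(1+u/d). \tag{2.3}$$

We state three corollaries for this example.

COROLLARY 1. *Let $\rho<1$ and $\nu=1$. If $n\to\infty$ and $(\log n)/d\to\tau\in[0,\infty]$, then*

$$B_n/(d\log n)\to r(\tau).$$

*Here $r(0)=(1-\rho^2)^{-1}$, $r(\infty)=1$, and otherwise $r(\tau)$ is the solution $r>1$ of*

$$r=1+\tau^{-1}\log(1+\rho^2\tau r).$$

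So the efficiency found by Lai and Robbins and by Wei is attainable if and only if $n$ grows faster than every exponential function of $d$.

COROLLARY 2. *Let $d\to\infty$, $\ell/\log d\to\infty$, $\ell/d\to0$ and $\nu\ge d^3$. Then*

$$B_n=\begin{cases}(1+o(1))\,d\ell/(1-\rho^2),&\rho<1,\\[2pt](1+o(1))\,d^{3/2}(2\ell)^{1/2},&\rho=1,\\[2pt](1-\rho^{-2})d^2+(1+o(1))\,d^{3/2}(2\ell)^{1/2},&\rho>1.\end{cases}$$

*The right sides are lower bounds for every $\nu\ge1$.*

Both corollaries follow by inserting (2.2) and (2.3) into the theorems. For $\rho>1$ the main part of the cost is a fixed charge for learning the slope. The threshold $\operatorname{tr}N_0^{-1}=1$ is familiar from random matrices: it marks the entry of the origin into the limiting spectrum of $d^{-1/2}A$ (see Bordenave and Capitaine (2016)).

The lower bound is not caused by rare, badly conditioned slopes, as the last corollary shows. It is proved in Step 3.

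COROLLARY 3. *In the situation of Corollary 1 let also $d\to\infty$. For every design there are a fixed slope $A$ with $\|A-I\|\le3\rho$ and a fixed intercept $b$ with $|b|^2\le2d$ for which the expected cost is at least $(r(\tau)-o(1))\,d\log n$.*

## 3. Proof of the theorems

We prove both theorems together, in five steps. For Theorem 1 put $D=1$, and let the positive constants $C,c$ depend on $\rho$ and $\kappa$. For Theorem 2 put $D=1+\log d$, and let them be absolute. Their values may change from line to line. We write $\|\cdot\|_p$ for the norm in $L^p$, and

$$\Psi(u)=\varphi(\max(u,\lambda_0))-\varphi(\lambda_0).$$

**STEP 1.** We collect some identities. Let $\mathcal F_k$ be generated by the randomization and $Y_1,\dots,Y_k$. For any design, given $\mathcal F_k$, the rows of $\Theta$ are independent and normal with covariance $J_k^{-1}$, and $\Theta$ has mean $\Theta_k$. Define the $\mathcal F_{k-1}$-measurable quantities

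$$m_k=\Theta_{k-1}v_k,\qquad s_k=v_k^TJ_{k-1}^{-1}v_k,\qquad c_k=s_k+|m_k|^2/d .$$

Then $Y_k=m_k+(1+s_k)^{1/2}\xi_k$, where $\xi_k$ is standard normal and independent of $\mathcal F_{k-1}$. Also $E(|M(X_k)|^2\mid\mathcal F_{k-1})=dc_k$. Put

$$\Gamma_k=\sum_{j\le k}c_j,\qquad T_k=\sum_{j\le k}\log(1+s_j)=\log\frac{\det J_k}{\det J_0}.$$

Thus $EK_n=dE\Gamma_n$ and $T_k\le\Gamma_k$. The use of $\log\det J_k$ is standard since Lai and Wei (1982). Our proof rests on the two matrices

$$N_k=\Theta_kJ_k\Theta_k^T,\qquad Q_k=\Theta J_k\Theta^T=Q_0+\sum_{j\le k}M(X_j)M(X_j)^T .$$

The root $\theta=-A^{-1}b$ exists almost surely.

LEMMA 3.1. *Let $P_k$ be the leading $d\times d$ block of $J_k^{-1}$, so that $0<P_k\le I$. Then*

$$N_k-N_{k-1}=Y_kY_k^T-\xi_k\xi_k^T, \tag{3.1}$$

$$\det Q_k=(\det A)^2e^{T_k}\nu w_k(\theta), \tag{3.2}$$

$$w_k(x)=t_k^{-1}+(x-\bar X_k)^TP_k(x-\bar X_k),\qquad\Theta_kv(\bar X_k)=\bar Y_k. \tag{3.3}$$

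PROOF. Equation (3.1) is a form of the identity for recursive residuals (Brown, Durbin and Evans (1975)). Multiply

$$\Theta_k=\Theta_{k-1}+(1+s_k)^{-1}(Y_k-m_k)v_k^TJ_{k-1}^{-1} \tag{3.4}$$

on the right by $J_k\Theta_k^T=J_{k-1}\Theta_{k-1}^T+v_kY_k^T$. This gives

$$N_k-N_{k-1}=m_kY_k^T+(1+s_k)^{-1}(Y_k-m_k)(m_k+s_kY_k)^T,$$

which is (3.1).

Let $e$ be the last unit vector of $\mathbb R^{d+1}$, and form $\Theta_+$ by appending the row $e^T$ to $\Theta$. Then $\det\Theta_+=\det A$ and $\Theta_+^{-1}e=v(\theta)$. The matrix $\Theta_+J_k\Theta_+^T$ has leading block $Q_k$, and the last diagonal entry of its inverse is $w_k(\theta)$. Cramer's rule gives (3.2). Finally, (3.3) follows from $J_ke=t_kv(\bar X_k)$. ∎

If $m_k=0$, the right side of (3.1) is $s_k\xi_k\xi_k^T$. So along the untruncated least squares rule, $N_k-N_0$ is exactly a sum of independent, identically distributed matrices with predictable weights. This is the origin of the matrix $N_0+\lambda I$ in the definition of $\varphi$.

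**STEP 2.** In this step we study normal matrices. Given $\mathcal F_k$, the matrix $(\Theta-\Theta_k)J_k^{1/2}$ has independent standard normal entries. Therefore the next lemma describes the conditional law of $Q_k$, with $N=N_k$.

LEMMA 3.2. *Let $\mu$ be a fixed $d\times(d+1)$ matrix, and let $Z$ be a standard normal matrix of the same size. Put $N=\mu\mu^T$ and $Q=(\mu+Z)(\mu+Z)^T$. Then*

(i) $\displaystyle E(\det Q)^{-1/2}=(2\pi)^{-d/2}\int_{|f|<1}(1-|f|^2)^{-1/2}e^{-f^TNf/2}\,df$;

(ii) $\displaystyle E\det Q=\int_0^\infty\lambda e^{-\lambda}\det(N+\lambda I)\,d\lambda$, *and likewise* $\displaystyle E(\det A)^2=\int_0^\infty e^{-\lambda}\det(N_0+\lambda I)\,d\lambda$;

(iii) $E\log\det Q\ge\log\det N$.

PROOF. (i) We have $(\det Q)^{-1/2}=(2\pi)^{-d/2}\int e^{-x^TQx/2}dx$ and

$$Ee^{-x^TQx/2}=(1+|x|^2)^{-(d+1)/2}\exp\Big(-\frac{x^TNx}{2(1+|x|^2)}\Big).$$

Substitute $f=x(1+|x|^2)^{-1/2}$, for which $dx=(1-|f|^2)^{-(d+2)/2}df$.

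(ii) We may take $\mu$ diagonal. By the Cauchy–Binet formula, $\det Q$ is the sum of the squared maximal minors of $\mu+Z$. Expand each minor in monomials of the entries of $Z$. Distinct monomials are orthogonal. If $d-j$ specified rows contribute their entry of $\mu$, the other $j$ rows can be assigned to the remaining $j+1$ columns in $(j+1)!$ ways. Hence $E\det Q=\sum_j(j+1)!\,\sigma_{d-j}$, where $\sigma_i$ is the $i$th elementary symmetric function of the eigenvalues of $N$. This is the stated integral. For a square matrix, $(j+1)!$ becomes $j!$.

(iii) We may assume $\det N>0$. Add the rows of $Z$ one at a time. As a function of one row, the determinant is a constant times the squared length of the projection of that row on a plane, namely the orthogonal complement of the other rows. Since $\log|z|$ is subharmonic in the plane, no addition lowers the mean of the logarithm. ∎

We need a bound for the integrals in (ii). For $u\ge\lambda_0$ put $G=(N_0+(u+1)I)^{-1}$ and $g=\operatorname{tr}G$. The eigenvalues $x_i$ of $(N_0+uI)^{-1}$ have sum at most 1. Hence $g=\sum x_i/(1+x_i)\le d/(d+1)$, and under Condition 3 also $g\le\rho^2$. In both cases $(1-g)^{-1}\le e^{CD}$. Further, $\log\det G^{-1}\le u-\varphi(u)+1$. We bound the concave function $\log\det$ by its tangent at $G^{-1}$ and integrate. For all $N\ge0$ this gives

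$$\log\int_0^\infty(1+\lambda)e^{-\lambda}\det(N+\lambda I)\,d\lambda\le(1-g)u-\varphi(u)+\operatorname{tr}G(N-N_0)+CD. \tag{3.5}$$

Under Condition 3 we have $\lambda_0=0$ and $\|N_0^{-1}\|\le\kappa/d$. For a standard normal vector $\xi$, Gaussian concentration then gives

$$P(|N_0^{-1/2}\xi|>\gamma)\le e^{-cd},\qquad\gamma=(1+\rho)/2. \tag{3.6}$$

LEMMA 3.3. *Let $\omega=d^{1/2}\|A^{-1}\|$. Then*

(i) $P(\omega>x)\le d^2/x$ *and* $E\omega^{1/2}\le e^{CD}$;

(ii) $E(\det A)^2\le e^{CD-\varphi(\lambda_0)}$;

(iii) $E\log\det Q_0\ge-\varphi(\lambda_0)$.

PROOF. (i) We have $\|A^{-1}\|^2\le\sum r_i^{-2}$, where $r_i$ is the distance of the $i$th row of $A$ from the span of the others. Since $P(r_i\le r)\le r$, the first claim follows. It gives $E\omega^{3/4}\le Cd^{3/2}$, which suffices for Theorem 2.

For Theorem 1 it is enough, by Hölder's inequality, to show that $P(\omega>C)\le Ce^{-cd}$. We use the inequality of Gordon (1985) in the form given by Thrampoulidis, Oymak and Hassibi (2015). If $F$ is continuous, $x$ and $z$ range over unit vectors, and $\xi,\xi'$ are independent standard normal vectors, then

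$$P\big(\min_x\max_z(z^T\Xi x+F(x,z))<r\big)\le2P\big(\min_x\max_z(\xi\cdot z+\xi'\cdot x+F(x,z))\le r\big).$$

Take $F=z^TA_0x$. The variable on the left is then $\|A^{-1}\|^{-1}$. With $h=(A_0^T)^{-1}\xi'$, the variable on the right is

$$\min_x\big(|A_0x+\xi|+h\cdot(A_0x+\xi)\big)-h\cdot\xi .$$

By (3.6), both $|h|$ and $|A_0^{-1}\xi|$ are at most $\gamma$, except with probability $2e^{-cd}$. In that case $|A_0x+\xi|\ge(1-\gamma)(d/\kappa)^{1/2}$, so the variable is at least $(1-\gamma)^2(d/\kappa)^{1/2}-|h\cdot\xi|$. Given $h$, the product $h\cdot\xi$ is normal with variance $|h|^2$. The claim follows.

(ii) Use Lemma 3.2 (ii) and (3.5) with $N=N_0$ and $u=\lambda_0$. If $\lambda_0>0$, then $\sum x_i=1$, and so $1-g\le\max x_i\le1/\lambda_0$.

(iii) For $\lambda_0=0$ this is Lemma 3.2 (iii). Otherwise we use an auxiliary experiment $Y_k=\Theta v_k+V_k$, $k\le j$, in which the last coordinate of $v_k$ is unrestricted. The posterior formulas and (3.1) remain valid. Choose $v_k$ in the kernel of $\Theta_{k-1}$, scaled so that $s_k=\lambda_0/j$. Then

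$$N_j=N_0+W_j,\qquad W_j=\frac{\lambda_0}{j}\sum_{k\le j}\xi_k\xi_k^T .$$

Since $\Theta^TQ_{k-1}^{-1}\Theta\le J_{k-1}^{-1}$, we have $\det Q_k\le(1+s_k)\det Q_{k-1}$. With Lemma 3.2 (iii) we get

$$E\log\det Q_0+\lambda_0\ge E\log\det Q_j\ge E\log\det(N_0+W_j).$$

As $j\to\infty$, the Wishart matrices $W_j$ tend to $\lambda_0I$ in probability, and $E\log\det W_j\to d\log\lambda_0$. Apply Fatou's lemma to $\log\det(N_0+W_j)-\log\det W_j\ge0$. It shows that the lower limit of the right side is at least $\log\det(N_0+\lambda_0I)$. ∎

**STEP 3.** We turn to the lower bounds, for an arbitrary design. By (3.2), the variance $w_k(\theta)$ can be small only if $e^{T_k}/\det Q_k$ is large. The next lemma limits this ratio. Its proof mixes exponential supermartingales, a device due to Robbins and Siegmund (1970).

LEMMA 3.4. *For every bounded stopping time $\tau$ and every $u\ge\lambda_0$,*

$$E\big(e^{T_\tau/2}(\det Q_\tau)^{-1/2};\,T_\tau\le u\big)\le e^{\varphi(u)/2+CD}.$$

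PROOF. Let $f\in\mathbb R^d$ and $r=|f|^2\le1$. By (3.1),

$$f^T(N_k-N_{k-1})f=(f\cdot m_k)^2+2(1+s_k)^{1/2}(f\cdot m_k)(f\cdot\xi_k)+s_k(f\cdot\xi_k)^2 .$$

A normal integral gives

$$E\big(e^{-f^T(N_k-N_{k-1})f/2}\mid\mathcal F_{k-1}\big)=(1+rs_k)^{-1/2}\exp\Big(-\frac{(1-r)(f\cdot m_k)^2}{2(1+rs_k)}\Big)\le(1+s_k)^{-r/2},$$

because $1+rs\ge(1+s)^r$. Hence $\exp\frac12(|f|^2T_k-f^TN_kf)$ is a supermartingale.

On $\{T_\tau\le u\}$ we have $T_\tau\le|f|^2T_\tau+(1-|f|^2)u$. Condition on $\mathcal F_\tau$, insert Lemma 3.2 (i), and use optional stopping for each $f$. The expectation in the lemma is then at most

$$(2\pi)^{-d/2}e^{u/2}\int_{|f|<1}(1-|f|^2)^{-1/2}e^{-f^T(N_0+uI)f/2}df=e^{\varphi(u)/2}E\big((1-R)^{-1/2};R<1\big),$$

where $R=\xi^T(N_0+uI)^{-1}\xi$.

Given $\xi/|\xi|$, the variable $R$ is a multiple of a $\chi_d^2$ variable. The $\chi^2$ densities satisfy $xp_d(x)=d\,p_{d+2}(x)\le d/2$. So the density of $R$ is at most $d$ on $[\frac12,1]$, and $E((1-R)^{-3/4};R<1)\le Cd$. This suffices for Theorem 2. Under Condition 3 we also have $P(R>\gamma^2)\le e^{-cd}$ by (3.6). Hölder's inequality then gives $E((1-R)^{-1/2};R<1)\le C$. ∎

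LEMMA 3.5. *For $u,x\ge0$,*

$$P\big(T_k\le u\text{ and }\nu c_{k+1}\le e^{-\Psi(u)-x}\text{ for some }k<n\big)\le e^{CD-x/16}.$$

PROOF. We may assume $u\ge\lambda_0$. Let $\tau$ be the first such $k$, or $n-1$ if there is none. This is a stopping time. Put $\eta=|M(X_{\tau+1})|(dc_{\tau+1})^{-1/2}$, so that $E\eta^2=1$. Since $P_\tau\le I$,

$$w_\tau(\theta)^{1/2}\le s_{\tau+1}^{1/2}+|X_{\tau+1}-\theta|\le c_{\tau+1}^{1/2}(1+\omega)(1+\eta).$$

On the event in question, (3.2) therefore gives

$$e^{x/2}\le\Big[1_{\{T_\tau\le u\}}e^{(T_\tau-\varphi(u))/2}(\det Q_\tau)^{-1/2}\Big]\Big[e^{\varphi(\lambda_0)/2}|\det A|\Big](1+\omega)(1+\eta).$$

One of the four factors must be at least $e^{x/8}$. By Lemmas 3.3 and 3.4, the square root of each has mean at most $e^{CD}$. Markov's inequality finishes the proof. ∎

Put $\delta=(1-\rho^2)/2$ for Theorem 1 and $\delta=1/(4d)$ for Theorem 2. Then $\delta^{-1}\le e^{CD}$, and

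$$\Psi(u)-\Psi(u-z)\ge2\delta z-1,\qquad0\le z\le u. \tag{3.7}$$

Indeed, in the first case $\Psi'\ge2\delta$. In the second case $\Psi'\ge0$ everywhere and $\Psi'\ge\frac12$ on $[2d,\infty)$.

Apply Lemma 3.5 to the pairs $(u-j,\,x+\delta j)$ with integers $0\le j\le u$. The union of the exceptional events has probability at most $e^{CD-x/16}$. Suppose that none of them occurs and that $\Gamma_n\le u$. Each $k<n$ with $u-j-1<\Gamma_k\le u-j$ then satisfies

$$\Gamma_{k+1}-\Gamma_k>\nu^{-1}e^{-\Psi(u-j)-x-\delta j}.$$

So there are at most $2\nu e^{\Psi(u-j)+x+\delta j}$ such $k$. Summing over $j$ with (3.7), we find $\ell\le\Psi(u)+x+CD$. Choosing $x$ so that this inequality just fails, we obtain

$$P(\Gamma_n\le u)\le\exp\big(CD-(\ell-\Psi(u))/16\big),\qquad u\ge0. \tag{3.8}$$

If no such $x\ge0$ exists, (3.8) is trivial.

Let $C_1$ be a large constant and $z=\ell-C_1D$. If $z>1$, then (3.7) and (3.8) give

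$$\int_0^{\Lambda(z)}P(\Gamma_n\le u)\,du\le C\delta^{-1}e^{CD-C_1D/16}\le1 .$$

Hence $E\Gamma_n\ge\Lambda(z)-1\ge\Lambda(z-1)$, since $\Psi'\le1$. For $z\le1$ the bound $E\Gamma_n\ge\Lambda(z-1)$ is trivial. This proves Theorem 2 (i). Under Condition 3, $\Lambda$ has Lipschitz constant $(1-\rho^2)^{-1}$, and Theorem 1 (i) follows as well.

To prove Corollary 3, let $\Omega$ be the event that slope and intercept obey the bounds stated there. Under the prior of the Example, $P(\Omega)\to1$. Put $\pi_k=P(\Omega^c\mid\mathcal F_k)$. A normal vector $U$ satisfies $E|U|^4\le3(E|U|^2)^2$, so

$$E\big(|M(X_{k+1})|^21_\Omega\mid\mathcal F_k\big)\ge dc_{k+1}\big(1-(3\pi_k)^{1/2}\big)^+ .$$

By Doob's inequality $\max_k\pi_k\to0$ in probability. By (3.8), $\Gamma_n\ge(1-o(1))\Lambda(\ell)$ with probability tending to 1. Both statements are uniform in the design. Hence $E(K_n;\Omega)\ge(1-o(1))d\Lambda(\ell)$, and some parameter value in $\Omega$ has at least this expected cost.

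**STEP 4.** We now show that a design is nearly optimal as soon as $m_k$ and $s_k$ are small.

LEMMA 3.6. *Every design with $\beta=E\Gamma_n<\infty$ satisfies*

$$\Psi(\beta)\le\ell+CD+E\sum_{k\le n}\big(s_k^2+2\kappa|m_k|^2/d\big).$$

PROOF. We may assume $\beta\ge\lambda_0$. From (3.2) and $w_n(\theta)\ge1/t_n$ we get

$$T_n\le\log\det Q_n-\log\det Q_0+\ell+\log\nu w_0(\theta). \tag{3.9}$$

Here $\nu w_0(\theta)=1+\nu|\theta|^2\le1+\omega^2\nu|b|^2/d$. By Lemma 3.3 (i) and Jensen's inequality, the last term of (3.9) has mean at most $CD$.

By (3.1), $E(N_k-N_{k-1}\mid\mathcal F_{k-1})=s_kI+m_km_k^T$. Now use Jensen's inequality given $\mathcal F_n$, then Lemma 3.2 (ii), and then (3.5) with $u=\beta$. Since $E\sum s_k\le\beta$ and $\|G\|\le\kappa/d$, the result is

$$E\log\det Q_n\le\beta-\varphi(\beta)+\kappa E\sum_{k\le n}|m_k|^2/d+CD .$$

Take expectations in (3.9) and use Lemma 3.3 (iii). This gives

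$$\Psi(\beta)\le\ell+CD+(\beta-ET_n)+\kappa E\sum_{k\le n}|m_k|^2/d .$$

Finally, $c_k-\log(1+s_k)\le s_k^2+|m_k|^2/d$. ∎

**STEP 5.** From now on the design is (2.1). By (3.3), $m_{k+1}=(1-a_k)\bar Y_k$. If $a_k<1$, then $s_{k+1}=\varepsilon_k$. In every case, therefore,

$$s_{k+1}\le\varepsilon_k,\qquad|m_{k+1}|\le d^{1/2}s_{k+1}. \tag{3.10}$$

By induction each $\varepsilon_k$ has finite moments of all orders. So Lemma 3.6 applies and yields

$$E\Gamma_n\le\Lambda\Big(\ell+CD+3\kappa E\sum_{k=1}^\infty s_k^2\Big). \tag{3.11}$$

It remains to estimate the sum.

a) We first bound $\varepsilon^*=\sup_k\varepsilon_k$. The vectors $h_k=d^{-1/2}\bar Y_k$ satisfy $h_0=0$ and

$$h_{k+1}=(1-a_k/t_{k+1})h_k+\eta_{k+1},\qquad\eta_k=t_k^{-1}(1+s_k)^{1/2}d^{-1/2}\xi_k .$$

Put $h^*=\max_{k\le n}|h_k|$ and $U=\sum_{k\le n}|\eta_k|^2$. For $k\le n$,

$$|h_k|^2\le2\sum_{j<k}(1-a_j/t_{j+1})\,h_j\cdot\eta_{j+1}+U .$$

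The sum is a martingale. Doob's inequality gives $\|h^*\|_4^2\le C\|h^*\|_4\|U\|_2^{1/2}+\|U\|_2$. Hence

$$\|h^*\|_4^2\le C\|U\|_2\le C\nu^{-1}(1+\|h^*\|_4),$$

where we used (3.10) and $\sum_{k\ge1}t_k^{-2}\le\nu^{-1}$. Letting $n\to\infty$, we get

$$\|\varepsilon^*\|_4\le C\nu^{-1/2}. \tag{3.12}$$

In particular $EK_k\le Cdk$.

b) Next we bound $S_k=\sum_{j\le k}s_j$. Since $Q_0\ge AA^T$, we have $Q_k\le(1+\omega^2K_k/d)Q_0$. By (3.9) at time $k$,

$$T_k\le d\log(1+\omega^2K_k/d)+\log t_k+\log(1+\omega^2\nu|b|^2/d).$$

The tail bounds $P(\omega>x)\le d^2/x$ and $P(K_k/d>x)\le Ck/x$ give $\|T_k\|_4\le Cd\log(2dt_k)$. Since $s\le(1+s)\log(1+s)$, we have $S_k\le(1+\varepsilon^*)T_k$. Therefore

$$\|S_k\|_2\le Cd\log(2dt_k). \tag{3.13}$$

c) Divide the indices $k\ge0$ into the blocks $\{k:t\le t_k<2t\}$, where $t=2^i\nu$ and $i=0,1,\dots$. By (3.10),

$$t_k|h_k|\le S_k+d^{-1/2}\Big|\sum_{j\le k}(1+s_j)^{1/2}\xi_j\Big| .$$

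By (3.13) and Doob's inequality, the maximum of $\varepsilon_k$ over a block has $L^2$ norm at most $C(t^{-1/2}+t^{-1}d\log(2dt))$. It is also bounded by (3.12). Using $s_{k+1}^2\le\varepsilon_ks_{k+1}$ and the Cauchy–Schwarz inequality, we obtain

$$E\sum_{t\le t_k<2t}s_{k+1}^2\le Cd\log(2dt)\,\min\Big(\nu^{-1/2},\;t^{-1/2}+\frac{d\log(2dt)}{t}\Big). \tag{3.14}$$

Sum over $i$, taking the first entry of the minimum when $2^i\le(2d\nu)^4$ and the second otherwise. The result is

$$E\sum_{k=1}^\infty s_k^2\le Cd\nu^{-1/2}\log^2(2d\nu).$$

With (3.11) this proves Theorem 2 (ii).

d) Now assume Condition 3 and let $L=24/(1-\rho)$. By (3.14), the blocks with $t\ge d^4$ contribute at most $C$ to the sum. The other blocks contain only indices $k<k_1=2d^4$. We shall prove that

$$P(s_{k+1}\le L/t_k\text{ for all }k<k_1)\ge1-Cd^{-8}. \tag{3.15}$$

On this event $\sum_{k<k_1}s_{k+1}^2\le C$. Its complement contributes at most $k_1\|\varepsilon^*\|_4^2(Cd^{-8})^{1/2}\le C$ to the expectation. Hence $E\sum s_k^2\le C$. Theorem 1 (ii) then follows from (3.11) and the Lipschitz property of $\Lambda$.

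To prove (3.15), put $\theta_k=-A_k^{-1}b_k$ and $\psi_k=w_k(\theta_k)$, with $\psi_k=\infty$ if $A_k$ is singular. Let $\tau$ be the first $k$ with $\psi_k>L/t_k$. For $k<\tau$ we have $\psi_k\le\varepsilon_k$. Therefore $a_k=1$, $X_{k+1}=\theta_k$, $m_{k+1}=0$ and $s_{k+1}=\psi_k$. By (3.1),

$$N_{k+1}=N_k+\psi_k\xi_{k+1}\xi_{k+1}^T\ge N_0 .$$

Let $p$ consist of the first $d$ coordinates of $J_k^{-1}v(\theta_k)$, and put $q=(A_k^T)^{-1}p$. By (3.4),

$$\det A_{k+1}=(1+\zeta_{k+1})\det A_k,\qquad\zeta_{k+1}=(1+\psi_k)^{-1/2}q\cdot\xi_{k+1}.$$

From $b_k=-A_k\theta_k$ we get $\Theta_k^Tq=J_k^{-1}v(\theta_k)-\psi_ke$, with $e$ as in Lemma 3.1. Hence $q^TN_kq=t_k\psi_k^2-\psi_k$, and so

$$|q|^2\le\kappa L^2/(dt_k).$$

Put $\zeta_{k+1}=0$ for $k\ge\tau$. The $\zeta_k$ are conditionally centered normal variables. For $k\le k_1$ their conditional variances have deterministic bounds with sum at most $Cd^{-1}\log2d$. By Burkholder's inequality and Markov's inequality for moments of order 20 and 10,

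$$\max_{k\le k_1}\Big|\sum_{j\le k}\zeta_j\Big|\le\tfrac1{10},\qquad\sum_{j\le k_1}\zeta_j^2\le\tfrac1{10},$$

except with probability $Cd^{-8}$. These bounds imply that $\Pi_k=\prod_{j\le k}(1+\zeta_j)^2$ lies in $[\frac12,2]$ for $k\le k_1$. By (3.6) we may also assume that $\xi_k^TN_0^{-1}\xi_k\le\gamma$ for all $k\le k_1$.

The proof of (3.2), applied to $\Theta_k$, gives $\det N_k=(\det A_k)^2e^{T_k}\nu\psi_k$. Thus $z_k=1/\psi_k$ satisfies $z_0=\nu$ and, for $k<\min(\tau,k_1)$,

$$\frac{z_{k+1}}{\Pi_{k+1}}=\frac{z_k}{\Pi_k}\cdot\frac{z_k+1}{z_k+\xi_{k+1}^TN_k^{-1}\xi_{k+1}}\ge\frac{z_k}{\Pi_k}+\frac{1-\gamma}{\Pi_k}\cdot\frac{z_k}{z_k+1}.$$

So $z_k/\Pi_k$ increases, which gives $z_k\ge\frac12$. Each increment is then at least $(1-\gamma)/6$. It follows that

$$z_k\ge(1-\gamma)t_k/12=t_k/L\qquad\text{for all }k\le\min(\tau,k_1).$$

By the definition of $\tau$ this forces $\tau>k_1$. Thus (3.15) holds, and both theorems are proved. ∎

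REMARK. If $a_{k-1}=a_k=1$, then (3.4) turns the design (2.1) into

$$X_{k+1}=X_k-\frac{s_k}{1+s_k}A_k^{-1}Y_k .$$

This is a Robbins–Monro process with matrix gain, and its standardized response $(1+s_k)^{-1/2}Y_k$ equals the independent normal vector $\xi_k$.

The proofs use the linearity of $M$ and the normality of the errors and the prior. They do not cover priors concentrated on symmetric slopes. When Condition 3 fails and $\nu$ is small, the two bounds of Theorem 2 need not agree, and we have not determined the least cost in that case.

## REFERENCES

ANDERSON, T. W. and TAYLOR, J. B. (1976). Some experimental results on the statistical properties of least squares estimates in control problems. *Econometrica* **44** 1289–1302.

BELOMESTNY, D., NAUMOV, A. and SAMSONOV, S. (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.

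BORDENAVE, C. and CAPITAINE, M. (2016). Outlier eigenvalues for deformed i.i.d. random matrices. *Comm. Pure Appl. Math.* **69** 2131–2194.

BROWN, R. L., DURBIN, J. and EVANS, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. Ser. B* **37** 149–192.

GE, R., KAKADE, S. M., KIDAMBI, R. and NETRAPALLI, P. (2019). The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. *Adv. Neural Inf. Process. Syst.* **32**. arXiv:1904.12838.

GORDON, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50** 265–289.

KERSTING, G. (1977). Almost sure approximation of the Robbins–Monro process by sums of independent random variables. *Ann. Probab.* **5** 954–965.

LAI, T. L. and ROBBINS, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* **7** 1196–1221.

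LAI, T. L. and ROBBINS, H. (1982). Iterated least squares in multiperiod control. *Adv. in Appl. Math.* **3** 50–73.

LAI, T. L. and WEI, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10** 154–166.

PRESCOTT, E. C. (1972). The multi-period control problem under uncertainty. *Econometrica* **40** 1043–1058.

ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

ROBBINS, H. and SIEGMUND, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* **41** 1410–1429.

THRAMPOULIDIS, C., OYMAK, S. and HASSIBI, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proc. 28th Conference on Learning Theory* 1683–1709.

VENTER, J. H. (1967). An extension of the Robbins–Monro procedure. *Ann. Math. Statist.* **38** 181–190.

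WEI, C. Z. (1987). Multivariate adaptive stochastic approximation. *Ann. Statist.* **15** 1115–1130.

ZELLNER, A. (1971). *An Introduction to Bayesian Inference in Econometrics.* Wiley, New York.
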